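# WEAK LIMITS OF PROXIMAL MAPPINGS IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a Legendre function on a reflexive Banach space and let $U=\operatorname{int}\operatorname{dom}f$. We ask whether every $U$-valued pointwise weak limit of a sequence of proximal mappings $(\nabla f+\partial\varphi_n)^{-1}$ is again a proximal mapping relative to $f$. We prove that this happens if and only if the Bregman distance of $f$ is weakly sequentially lower semicontinuous on $U\times U$. This property forces $f$ to be totally convex and Fréchet differentiable on $U$, and no Legendre function on $L_p[0,1]$, $1<p<\infty$, $p\ne2$, has it. For $f=\frac1r\|\cdot\|^r$, $r>1$, we find all weak limits of sequences of relative projections in $\ell_p$. We also show that these projections are dense among all cyclically monotone mappings, in the topology of pointwise weak convergence, exactly when $r<p$ in $\ell_p$ and exactly when $r<\max\{p,2\}$ in $L_p[0,1]$.

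2020 *Mathematics Subject Classification.* Primary 52A41, 47H05; Secondary 46B20, 49J45.

*Key words and phrases.* Bregman distance, cyclic monotonicity, Legendre function, Mosco convergence, proximal mapping, relative projection, total convexity.

## 1. Preliminaries

Throughout, $X$ is a real reflexive Banach space, $\rightharpoonup$ denotes weak convergence, and $f:X\to(-\infty,+\infty]$ is a Legendre function as defined in [4]. Put $U=\operatorname{int}\operatorname{dom}f$ and $U^*=\operatorname{int}\operatorname{dom}f^*$. On $U$ the function $f$ is continuous, strictly convex and Gâteaux differentiable. Its gradient is a locally bounded bijection of $U$ onto $U^*$ with inverse $\nabla f^*$. For $x\in U$, the *Bregman distance* and the *modulus of total convexity* are
$$D^f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,\qquad \nu_f(x,t)=\inf_{\|y-x\|=t}D^f(y,x).$$
By convexity, $\nu_f(x,t)/t$ is nondecreasing in $t>0$. If it is always positive, then $f$ is *totally convex*.

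We write $\mathcal P_f$ for the set of *proximal mappings relative to* $f$. These are the mappings $T:U^*\to U$ for which some proper, lower semicontinuous, convex function $\varphi$ satisfies
$$\xi-\nabla f(T\xi)\in\partial\varphi(T\xi),\qquad\forall\xi\in U^*.\tag{1.1}$$
In this case $T\xi$ is the only minimizer of $\varphi+f-\langle\xi,\cdot\rangle$, and we write $T=\operatorname{Prox}^f_\varphi$. Every such $\varphi$ which is bounded from below and whose domain meets $U$ generates an element of $\mathcal P_f$ (see [6, Proposition 1.1]). The indicator function of a closed convex set $C$ meeting $U$ gives the *relative projection* $\operatorname{Proj}^f_C$.

Rockafellar's theorem [17] says that a subset of $X\times X^*$ lies in the graph of the subdifferential of a proper, lower semicontinuous, convex function if and only if it is cyclically monotone. Applying it to the pairs $(T\xi,\xi-\nabla f(T\xi))$ gives the following criterion, whose Hilbert space version appears in [3].

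**Proposition 1.1.** *A mapping $T:U^*\to U$ belongs to $\mathcal P_f$ if and only if*
$$\sum_{i=1}^mD^f(T\xi_{i+1},T\xi_i)\le\sum_{i=1}^m\langle\xi_i,T\xi_i-T\xi_{i+1}\rangle\tag{1.2}$$
*whenever $\xi_1,\dots,\xi_m\in U^*$ and $\xi_{m+1}=\xi_1$.*

The mapping $T$ is itself *cyclically monotone* if the right hand side of (1.2) is always nonnegative. We call $T$ the *weak limit* of a sequence of mappings $T_n$ if $T_n\xi\rightharpoonup T\xi$ for each $\xi\in U^*$.

Weak limits are what the Mosco stability theorem of Butnariu and Resmerita [6, Theorem 2.1] produces. Suppose that $\varphi_n$ and $\varphi$ are lower semicontinuous convex functions with a common lower bound, that their domains meet $U$, and that $\varphi_n\to\varphi$ in the sense of Mosco. Let $\xi_n\to\xi$ in $U^*$. If $\{\xi_n\}$ is constant or $f$ is strongly coercive, then that theorem gives
$$\operatorname{Prox}^f_{\varphi_n}(\xi_n)\rightharpoonup\operatorname{Prox}^f_\varphi(\xi),\tag{1.3}$$
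with norm convergence when $f$ is totally convex. It extends a result of Ibaraki, Kimura and Takahashi [13] on projections, and its hypotheses were relaxed in [7].

In all these results a Mosco limit is given in advance. In infinite dimensions, however, proximal mappings can converge weakly although no subsequence of the functions has a Mosco limit. This suggests our question: *what can a weak limit of proximal mappings be and, in particular, must it be a proximal mapping?* Even in dimension one a limit may escape to the boundary of $U$, and we exclude this. We say that $f$ has the *closure property* if every mapping $T:U^*\to U$ which is the weak limit of a sequence in $\mathcal P_f$ belongs to $\mathcal P_f$.

For $f=\frac12\|\cdot\|^2$ on a Hilbert space, the closure property follows from Moreau's description of proximal mappings as the nonexpansive gradients of convex functions [15]. The linear case also has a classical answer: the weak operator closure of the orthogonal projections of $\ell_2$ consists of all positive contractions (see Halmos [10]). For other $f$, the theory of $\Gamma$-convergence in weak topologies [2, 8] describes limits of minimizers through a limit $h$ of the sums $f+\varphi_n$. It does not say whether $h-f$ is convex. The recent characterizations of Bregman proximal operators in [18] are finite dimensional. We know of no earlier treatment of the question for a general Legendre function.

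In Section 2 we characterize the closure property and prove that it implies total convexity. Hence, for a function with this property, the convergence in (1.3) is automatically strong. Section 3 concerns powers of the norm. It gives a nonlinear counterpart of Halmos's result and identifies the exponents for which projections approximate every cyclically monotone mapping. Section 4 contains a compactness theorem and applications to particular spaces and functions.

## 2. Characterization of the closure property

We call a function *polyhedral* if it is the maximum of finitely many continuous affine functions on $X$. On a separable subset of $U$, the function $f$ is always an increasing limit of polyhedral functions. Condition (c) below asks for an approximation whose increments are convex as well.

**Theorem 2.1.** *The following conditions are equivalent:*

(a) *$f$ has the closure property;*

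(b) *$D^f$ is weakly sequentially lower semicontinuous on $U\times U$.*

*They imply that $f$ is totally convex and Fréchet differentiable on $U$. If $f$ is bounded on each weakly compact subset of $U$, then they are also equivalent to:*

(c) *for each separable, weakly compact, convex set $K\subset U$ and each $\varepsilon>0$ there are polyhedral functions $\rho_0,\rho_1,\dots$, with $\rho_k\ge0$ for $k\geq1$, such that*
$$\Big|f(x)-\sum_{k=0}^\infty\rho_k(x)\Big|\le\varepsilon,\qquad\forall x\in K.$$

*If $f$ is bounded on each bounded subset of $X$, then they are also equivalent to:*

(d) *$\nabla f(x_n)\rightharpoonup\nabla f(x)$ whenever $x_n\rightharpoonup x$.*

The proof occupies the next four lemmas. For $0<t<1$ and $z=ty+(1-t)x$, put $J^g_t(y,x)=tg(y)+(1-t)g(x)-g(z)$. On $U\times U$ we have
$$J^f_t(y,x)=tD^f(y,z)+(1-t)D^f(x,z),\qquad D^f(y,x)=\sup_{0<t<1}\frac{J^f_t(y,x)}t.\tag{2.1}$$
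Thus (b) holds if and only if every $J_t^f$ is weakly sequentially lower semicontinuous on $U\times U$.

**Lemma 2.2.** *Conditions (a) and (b) are equivalent.*

*Proof of Lemma 2.2.* Under (b), inequality (1.2) passes to weak limits with values in $U$. This gives (a).

Suppose that (b) fails. Then there are $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$, with all these points in $U$, such that $D^f(y_n,x_n)\to L<D^f(y,x)$. The vector $d=y-x$ is nonzero, and we may assume that each $d_n=y_n-x_n$ is nonzero. Put $q(t)=D^f(x+td,x)$, and choose $\tau\in(0,1)$ and $\varepsilon>0$ with $L+\varepsilon<q(\tau)$.

The functions
$$k_n(t)=D^f(x_n+td_n,x_n)+\varepsilon t^2$$
are convex, nondecreasing and uniformly bounded on $[0,1]$, so they are equi-Lipschitz on $[0,\tau]$. After passing to a subsequence, they converge uniformly on $[0,\tau]$ to a strictly convex function $k\ge0$ with
$$k(0)=0,\qquad k(\tau)\le L+\varepsilon<q(\tau).\tag{2.2}$$
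Define
$$\varphi_n(x_n+td_n)=\varepsilon t^2+t\langle\nabla f(x)-\nabla f(x_n),d_n\rangle,\qquad0\le t\le\tau,$$
and let $\varphi_n=+\infty$ off this segment. On the segment, $\varphi_n+f-\langle\xi,\cdot\rangle$ differs by a constant from $k_n(t)-t\langle\xi-\nabla f(x),d_n\rangle$. By uniform convergence, the minimizers of these functions tend to the unique minimizer $s(\xi)$ of $k(t)-t\langle\xi-\nabla f(x),d\rangle$ on $[0,\tau]$. Therefore
$$\operatorname{Prox}^f_{\varphi_n}(\xi)\rightharpoonup T\xi:=x+s(\xi)d\in U,\qquad\forall\xi\in U^*,$$
and $T(\nabla f(x))=x$.

Assume that $T\in\mathcal P_f$. Fix $t\in(0,\tau)$, and let $\xi=\nabla f(x+td)$ and $s=s(\xi)$. For the two points $\xi$ and $\nabla f(x)$, inequality (1.2) reads $sq'(s)\le sq'(t)$. Since $q'$ is strictly increasing, we get $s\le t<\tau$. The minimizing property of $s$ now gives, for the right derivatives,
$$k'_+(t)\ge k'_+(s)\ge\langle\xi-\nabla f(x),d\rangle=q'(t).$$
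Integration over $(0,\tau)$ contradicts (2.2). Hence $T\notin\mathcal P_f$ and (a) fails. $\square$

Adding constants makes these functions $\varphi_n$ nonnegative. So restricting (a) to sequences with a common lower bound, as in [6], would not change the property.

Condition (b) allows us to compare the behavior of $f$ at different points. Let $a,b\in U$, $0<\lambda<1$ and $c=\lambda a+(1-\lambda)b$. If $u_n\rightharpoonup0$ and $a+u_n\in U$, then the inequality $\liminf_nJ^f_\lambda(a+u_n,b)\ge J^f_\lambda(a,b)$ says that
$$\limsup_{n\to\infty}\big\{f(c+\lambda u_n)-f(c)-\lambda[f(a+u_n)-f(a)]\big\}\le0.\tag{2.3}$$
Equivalently,
$$\limsup_{n\to\infty}\big\{D^f(c+\lambda u_n,c)-\lambda D^f(a+u_n,a)\big\}\le0.\tag{2.4}$$
Since $U$ is open, suitable $b$ and $\lambda$ exist for any given $a,c\in U$.

**Lemma 2.3.** *If (b) holds, then $f$ is totally convex and Fréchet differentiable on $U$.*

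*Proof of Lemma 2.3.* A continuous convex function on a nonempty open convex subset of a reflexive space has a point of Fréchet differentiability (see [16]). Let $\zeta\in U^*$ be such a point for $f^*$, and let $c=\nabla f^*(\zeta)$. By the duality theorem of Asplund and Rockafellar [1], $D^f(z_n,c)\to0$ implies $\|z_n-c\|\to0$.

Suppose that $\nu_f(a,t)=0$ for some $a\in U$ and $t>0$. Decreasing $t$, we may assume that the closed ball of radius $t$ about $a$ lies in $U$. Choose $u_n$ with $\|u_n\|=t$ and $D^f(a+u_n,a)\to0$. Each weak cluster point $u$ of $\{u_n\}$ satisfies $D^f(a+u,a)=0$, so $u=0$ by strict convexity. Thus $u_n\rightharpoonup0$, and (2.4) gives $D^f(c+\lambda u_n,c)\to0$. This is impossible because $\|\lambda u_n\|=\lambda t$. Hence $f$ is totally convex.

Next, let $a$ be a point of Fréchet differentiability of $f$, and suppose that $c\in U$ is not one. There are $\delta>0$, numbers $t_n\downarrow0$ and unit vectors $h_n$ with $D^f(c+t_nh_n,c)\ge\delta t_n$. We may assume that $h_n\rightharpoonup h$. Fix a small $t>0$ and put $u_n=2t(h_n-h)/\lambda$. For large $n$, convexity gives
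$$\delta t\le D^f(c+th_n,c)\le\tfrac12D^f(c+2th,c)+\tfrac12D^f(c+\lambda u_n,c).$$
By (2.4),
$$\delta t\le\tfrac12D^f(c+2th,c)+\tfrac\lambda2\sup_{\|u\|\le4t/\lambda}D^f(a+u,a).$$
Both terms on the right are $o(t)$ as $t\downarrow0$, a contradiction. $\square$

The next lemma is an analogue, for convex functions, of the Kalton–Werner theorem [14] on almost isometric embeddings into $\ell_p$-sums of finite dimensional spaces. Its use of convex blocks is a familiar device from the theory of Baire-1 functions (cf. [11]).

**Lemma 2.4.** *Condition (c) implies (b). If $f$ is bounded on each weakly compact subset of $U$, then (b) implies (c).*

*Proof of Lemma 2.4.* Assume (c), and let $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ in $U$. These points form a countable weakly compact set $A$. Its closed convex hull $K$ is separable and weakly compact. Each point of $K$ is a countable convex combination of points of $A$, so $K\subset U$. If $\rho=\sum_k\rho_k$ is as in (c), then $J_t^\rho=\sum_kJ_t^{\rho_k}$ is a sum of nonnegative weakly continuous functions on $K\times K$. It is therefore weakly lower semicontinuous. The same holds for $J^f_t$, because $|J_t^f-J_t^\rho|\le2\varepsilon$ and $\varepsilon$ is arbitrary. By (2.1), we obtain (b).

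Now assume (b). Let $K\neq\varnothing$ be as in (c), with $f$ bounded on $K$. Give $K$ the weak topology, in which it is compact and metrizable. Let $M$ be the weak\* compact set of Borel probability measures on $K$. The barycenter map $b:M\to K$ is continuous. For a bounded Borel function $g$ on $K$, put
$$\Delta g(\mu)=\int g\,d\mu-g(b(\mu)),\qquad\mu\in M.$$

We approximate $\Delta f$ in two ways. First, $\Delta f(\mu)=\int D^f(y,b(\mu))\,d\mu(y)$. By (b), the function $D^f$ is the increasing limit on $K\times K$ of nonnegative continuous functions $G_n$. Hence the continuous functions
$$\theta_n(\mu)=\int G_n(y,b(\mu))\,d\mu(y)$$
increase to $\Delta f$. Second, take a norm dense sequence $\{z_j\}$ in $K$ and let
$$f_n=\max_{j\le n}\big[f(z_j)+\langle\nabla f(z_j),\cdot-z_j\rangle\big].$$
Since $f$ is continuous and $\nabla f$ is locally bounded on $U$, these polyhedral functions increase to $f$ on $K$. They are uniformly bounded there, and so $\Delta f_n\to\Delta f$ pointwise and boundedly.

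By dominated convergence, $\Delta f_n-\theta_n$ tends weakly to zero in $C(M)$. Put $\delta_k=2^{-k}\varepsilon/6$. Mazur's theorem provides successive finite sets of indices $I_0<I_1<\cdots$ and convex combinations
$$g_k=\sum_{n\in I_k}\lambda_nf_n,\qquad\vartheta_k=\sum_{n\in I_k}\lambda_n\theta_n$$
such that $|\Delta g_k-\vartheta_k|\le\delta_k$ on $M$. Both sequences are nondecreasing, and $g_k\to f$ on $K$. Consequently, the weakly continuous functions $\gamma_k=g_k-g_{k-1}$, $k\ge1$, satisfy
$$\gamma_k\ge0,\qquad\Delta\gamma_k\ge-2\delta_{k-1}.\tag{2.5}$$

The set $\{(b(\mu),t):\mu\in M,\ t\ge\int\gamma_k\,d\mu\}$ is closed and convex. By (2.5), it is the epigraph of a function with domain $K$ which lies between $\gamma_k-2\delta_{k-1}$ and $\gamma_k$ there. That function is the supremum of its continuous affine minorants. So, for each $x\in K$, there is a continuous affine function $\ell$ with $\ell\le\gamma_k$ on $K$ and $\ell(x)>\gamma_k(x)-3\delta_{k-1}$. The strict inequality persists on a weak neighborhood of $x$. Cover $K$ by finitely many such neighborhoods, and let $\rho_k$ be the maximum of $0$ and the corresponding affine functions. Then
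$$\gamma_k-3\delta_{k-1}\le\rho_k\le\gamma_k\quad\text{on }K.$$
With $\rho_0=g_0$, summation gives $f-\varepsilon\le\sum_k\rho_k\le f$ on $K$. $\square$

The last step passes through an identity of Brezis–Lieb type [5]. For duality mappings, the derivation of such an identity from (d) is classical (cf. [9]).

**Lemma 2.5.** *If $f$ is bounded on each bounded subset of $X$, then each of (b) and (d) is equivalent to*
$$\lim_{n\to\infty}[f(x+u_n)-f(u_n)]=f(x)-f(0)\quad\text{whenever }x\in X\text{ and }u_n\rightharpoonup0.\tag{2.6}$$

*Proof of Lemma 2.5.* Here $U=X$ and $f$ is Lipschitz on bounded sets. Under (b), inequality (2.3) is available for all $a,c\in X$ and all $\lambda\in(0,1)$. Apply it to $u_n/\lambda$ and let $\lambda\uparrow1$. The Lipschitz property gives
$$\limsup_{n\to\infty}[f(c+u_n)-f(a+u_n)]\le f(c)-f(a).$$
Interchanging $a$ and $c$ yields (2.6). Conversely, if (2.6) holds and $u_n,v_n\rightharpoonup0$, then
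$$J_t^f(y+v_n,x+u_n)=J_t^f(y,x)+J_t^f(v_n,u_n)+o(1).$$
Since $J^f_t\geq0$, this implies (b).

If (2.6) holds, then for $h\in X$ and $t>0$ we have
$$\limsup_{n\to\infty}\langle\nabla f(x+u_n),h\rangle\le\lim_{n\to\infty}\frac{f(x+th+u_n)-f(x+u_n)}t=\frac{f(x+th)-f(x)}t.$$
Letting $t\downarrow0$, and then replacing $h$ by $-h$, proves (d). Finally, (d) implies (2.6) by bounded convergence in
$$f(x+u_n)-f(u_n)=\int_0^1\langle\nabla f(tx+u_n),x\rangle\,dt.$$
This finishes the proof of the lemma and of Theorem 2.1. $\square$

## 3. Weak limits of relative projections

In this section $X$ is smooth and strictly convex, $1<p,r<\infty$, and $f=\frac1r\|\cdot\|^r$. Thus $U=X$ and $U^*=X^*$. Let $\mathcal Q_f$ be the set of relative projections onto nonempty closed convex sets, and let $\mathcal C$ be the set of all cyclically monotone mappings from $X^*$ to $X$. Then
$$\mathcal Q_f\subset\mathcal P_f\subset\mathcal C.$$
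Density will refer to the topology of pointwise weak convergence, in which $\mathcal C$ is closed.

**Theorem 3.1.** (i) *Let $X=\ell_p$. A mapping $T:X^*\to X$ is the weak limit of a sequence in $\mathcal Q_f$ if and only if there is a proper, lower semicontinuous, convex function $\psi:X\to[0,+\infty]$ such that*
$$T\xi=\operatorname*{argmin}_{x\in X}\Big\{\frac1r\big(\|x\|^p+\psi(x)^p\big)^{r/p}-\langle\xi,x\rangle\Big\},\qquad\forall\xi\in X^*.\tag{3.1}$$

(ii) *Let $X=\ell_p$ and $r_0=p$, or let $X=L_p[0,1]$ and $r_0=\max\{p,2\}$. If $r<r_0$, then $\mathcal Q_f$ is dense in $\mathcal C$. If $r\ge r_0$, then not even $\mathcal P_f$ is dense in $\mathcal C$.*

We divide the proof into three lemmas. In the first, a single extra coordinate records the norm lost in the weak limit, in the spirit of Halmos's dilation argument.

**Lemma 3.2.** *Assertion (i) of Theorem 3.1 is true.*

*Proof of Lemma 3.2.* Let $Z=\ell_p\oplus_p\mathbb R$ and $F=\frac1r\|\cdot\|_Z^r$. Since $F(x,t)$ is strictly increasing in $t\ge0$, the minimizer in (3.1) exists, is unique, and is the first component of $\operatorname{Proj}^F_{\operatorname{epi}\psi}(\xi,0)$. We use the standard fact that in $\ell_p$
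$$x_n\rightharpoonup x\quad\Longrightarrow\quad\|x_n\|^p-\|x_n-x\|^p\to\|x\|^p.\tag{3.2}$$

Suppose that $T$ is the weak limit of $\operatorname{Proj}^f_{C_n}$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $E$ consist of the pairs $(x,t)\in Z$ for which there are $x_n\in C_n$ with $x_n\rightharpoonup x$ and $\lim_{\mathcal U}\|x_n-x\|\le t$. This set is nonempty, convex, contained in $X\times[0,\infty)$, and stable under increasing $t$. Its closure is therefore the epigraph of a proper, lower semicontinuous, convex function $\psi\ge0$.

Given $\xi$, put $\hat x_n=\operatorname{Proj}^f_{C_n}(\xi)$ and $\hat t=\lim_{\mathcal U}\|\hat x_n-T\xi\|$. Then $(T\xi,\hat t)\in E$. For $(x,t)\in E$ and a corresponding sequence $\{x_n\}$, we have $f(\hat x_n)-\langle\xi,\hat x_n\rangle\le f(x_n)-\langle\xi,x_n\rangle$. By (3.2), it follows that
$$F(T\xi,\hat t)-\langle\xi,T\xi\rangle\le F(x,t)-\langle\xi,x\rangle.$$
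This inequality extends to the closure of $E$ and proves (3.1).

Conversely, let $T$ be given by (3.1). Choose a dense sequence $\{(a_i,t_i)\}$ in $\operatorname{epi}\psi$. Let $\{e_m\}$ be the unit vector basis and let $\pi_m$ be truncation to the first $m$ coordinates. Choose $m_n\uparrow\infty$ with $\|a_i-\pi_{m_n}a_i\|\le1/n$ for $i\le n$, and put
$$E_n=\operatorname{conv}\{(\pi_{m_n}a_i,t_i):i\le n\}.$$
Every point of $E_n$ is within $1/n$ of the closed convex set $\operatorname{epi}\psi$, and $\operatorname{dist}(z,E_n)\to0$ for every $z\in\operatorname{epi}\psi$. Hence $E_n\to\operatorname{epi}\psi$ in the sense of Mosco.

The map $S_n(x,t)=x+te_{m_n+1}$ is an isometry of $(\pi_{m_n}\ell_p)\oplus_p\mathbb R$ into $\ell_p$. For $C_n=S_nE_n$ we thus have $\operatorname{Proj}^f_{C_n}(\xi)=x_n+s_ne_{m_n+1}$, where
$$(x_n,s_n)=\operatorname{Proj}^F_{E_n}\big(\xi,\langle\xi,e_{m_n+1}\rangle\big).$$
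The arguments on the right converge in norm to $(\xi,0)$, and $F$ is strongly coercive. By (1.3), $x_n\rightharpoonup T\xi$ and $\{s_n\}$ is bounded. Therefore $\operatorname{Proj}^f_{C_n}(\xi)\rightharpoonup T\xi$. $\square$

Density comes from regions which are far from the origin in norm, close to it in the weak topology, and on which $f$ is almost affine.

**Lemma 3.3.** *Suppose that $X$ contains a weakly null sequence of unit vectors $u_n$ and a dense linear subspace $X_0$ such that, for each $x\in X_0$,*
$$\limsup_{n\to\infty}\|u_n+tx\|\le1+o(t^r)\qquad(t\downarrow0).\tag{3.3}$$
*Then the relative projections onto convex hulls of finite sets are dense in $\mathcal C$.*

*Proof of Lemma 3.3.* Since $\|u_n+tx\|+\|u_n-tx\|\ge2$, condition (3.3) implies that $\limsup_n\big|\|u_n+tx\|^r-1\big|=o(t^r)$. For $R>0$, consider the affine map
$$z_{R,n}(x,c)=x+(R+R^{1-r}c)u_n,\qquad(x,c)\in X_0\times\mathbb R.$$
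The number $S=R+R^{1-r}c$ satisfies $(S^r-R^r)/r\to c$ as $R\to\infty$. Taking $t=1/S$, we get
$$\lim_{R\to\infty}\limsup_{n\to\infty}\Big|f(z_{R,n}(x,c))-\frac{R^r}r-c\Big|=0.\tag{3.4}$$

Let $T\in\mathcal C$, let $\xi_1,\dots,\xi_m\in X^*$ be distinct, and let $V$ be a weakly open neighborhood of $0$. By Rockafellar's theorem, there is a proper convex function $h$ with $\xi_i\in\partial h(T\xi_i)$ for all $i$. Put
$$w_i=\nabla f^*(\xi_i),\qquad x_i=T\xi_i+\varepsilon w_i,\qquad c_i=h(T\xi_i)+\varepsilon f(w_i).$$
The points $w_i$ are distinct and $f$ is strictly convex. So, for small $\varepsilon>0$,
$$x_i\in T\xi_i+V,\qquad\langle\xi_i,x_j-x_i\rangle+c_i-c_j<0\quad(i\ne j).\tag{3.5}$$
These conditions are open, and we may perturb the $x_i$ so that they lie in $X_0$.

Let $z_i=z_{R,n}(x_i,c_i)$, and note that $2z_i-z_j=z_{R,n}(2x_i-x_j,2c_i-c_j)$. By convexity,
$$\langle\xi_i-\nabla f(z_i),z_j-z_i\rangle\le\langle\xi_i,z_j-z_i\rangle+f(2z_i-z_j)-f(z_i).$$
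Choose first $R$ and then $n$ large. By (3.4), (3.5) and $u_n\rightharpoonup0$, the right hand side is then negative for all $i\ne j$, and $z_i\in T\xi_i+V$ for all $i$. For $C=\operatorname{conv}\{z_1,\dots,z_m\}$, this means that $\operatorname{Proj}^f_C(\xi_i)=z_i\in T\xi_i+V$. $\square$

**Lemma 3.4.** *Assertion (ii) of Theorem 3.1 is true.*

*Proof of Lemma 3.4.* Take for $u_n$ the unit vectors of $\ell_p$, or normalized characteristic functions of disjoint intervals in $L_p[0,1]$. Then $\|u_n+tx\|^p\to1+t^p\|x\|^p$, so (3.3) holds when $r<p$. If the $u_n$ are the Rademacher functions and $x\in X_0=L_\infty[0,1]$, then
$$\|u_n+tx\|^p=\int|1+tu_nx|^p=1+pt\int u_nx+O(t^2),$$
uniformly in $n$. As $\int u_nx\to0$, condition (3.3) also holds in $L_p[0,1]$ when $r<2$. Lemma 3.3 therefore settles the case $r<r_0$.

Let $r\ge r_0$. We claim that there is a weakly lower semicontinuous function $\omega\le D^f$ on $X\times X$ which is positive somewhere. The space $L_p[0,1]$ has a modulus of convexity of power type $r$. By [19], we can then take $\omega(y,x)=c\|y-x\|^r$ for some $c>0$. In $\ell_p$, the function $f$ is an increasing convex function of $g=\frac1p\|\cdot\|^p$, whence
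$$D^f(y,x)\ge\|x\|^{r-p}D^g(y,x)=:\omega(y,x).$$
Both factors are nonnegative and weakly lower semicontinuous, the second because it is a sum over the coordinates of nonnegative weakly continuous functions. This proves the claim.

By (1.2), each $T$ in the closure of $\mathcal P_f$ satisfies
$$\omega(T\eta,T\xi)\le\langle\xi-\eta,T\xi-T\eta\rangle.$$
Choose $x,y$ with $\omega(y,x)>0$. For large $\lambda$, the mapping $\nabla f^*(\lambda\,\cdot)\in\mathcal C$ violates this inequality at $\xi=\nabla f(x)/\lambda$ and $\eta=\nabla f(y)/\lambda$. $\square$

The density in (ii) is not sequential in general. In (3.1) we have $T=\nabla h^*$ for a convex function $h\ge f$, and $T$ determines $h$ up to a constant. Thus $\nabla f^*(2\,\cdot)$, which corresponds to $f/2$, is not the weak limit of any sequence of relative projections in $\ell_p$.

## 4. Corollaries of Theorems 2.1 and 3.1

The closure property provides a sequential compactness which Mosco convergence lacks in infinite dimensions.

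**Corollary 4.1.** *Suppose that $X$ is separable, $\operatorname{dom}f=X$, and $f$ has the closure property. Then every pointwise bounded sequence $\{T_n\}$ in $\mathcal P_f$ has a subsequence with a weak limit in $\mathcal P_f$.*

*Proof.* Let $T\in\mathcal P_f$ and $t=\|T\xi-T\eta\|$. By (1.2), $\nu_f(T\xi,t)\le t\|\xi-\eta\|$. Since $f$ is totally convex, $T$ is norm continuous.

Pass to a subsequence which converges weakly on a countable dense subset of $U^*$. Bounded subsets of $X$ are weakly metrizable. Hence (b) and Proposition 1.1 show that the pointwise weak limit along any free ultrafilter belongs to $\mathcal P_f$. All these limits are continuous and agree on a dense set. They therefore coincide, and the subsequence converges weakly at every point. $\square$

For a power of the norm, (2.6) is the property $(m_r)$ of [14]. In $\ell_p$ it holds for $r=p$ by (3.2), and testing it with $x=e_1$, $u_n=e_n$ excludes every other $r$. Lemma 2.5 and Theorem 3.1(i) thus give the following result.

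**Corollary 4.2.** *Let $X$ be smooth and strictly convex and let $r>1$. The function $f=\frac1r\|\cdot\|^r$ has the closure property if and only if*
$$\|x+u_n\|^r-\|u_n\|^r\to\|x\|^r\quad\text{whenever }x\in X\text{ and }u_n\rightharpoonup0.$$
*In $\ell_p$ this happens exactly when $r=p$. In that case, the weak limits of sequences of relative projections are precisely the mappings $\operatorname{Prox}^f_{\psi^p/p}$ with $\psi\ge0$ proper, lower semicontinuous and convex.*

In particular, the weak limits of sequences of metric projections in $\ell_2$ are the Moreau proximal mappings of squares of nonnegative convex functions. The proximal mapping of the norm is not among them, because $\sqrt{2\|\cdot\|+c}$ is not convex for any $c\ge0$.

Altogether, there are three regimes in $\ell_p$. For $r<p$, the set $\mathcal P_f$ is dense in $\mathcal C$. For $r=p$, it is sequentially closed. For $r>p$, it is neither. The generalized projections studied in [13] correspond to $r=2$, so they are dense in $\mathcal C$ in both $\ell_p$ and $L_p[0,1]$ whenever $p>2$.

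In some spaces no choice of $f$ restores the closure property.

**Corollary 4.3.** *If $X$ contains an isomorphic copy of $\ell_p(\ell_q)$, where $1<p,q<\infty$ and $p\ne q$, then no Legendre function on $X$ has the closure property. This applies to $L_p[0,1]$ for $p\ne2$. For $p>2$, a closed subspace of $L_p[0,1]$ carries a Legendre function with the closure property if and only if it embeds isomorphically into $\ell_p\oplus\ell_2$.*

*Proof.* Suppose that $f$ satisfies (b). After a translation and the subtraction of an affine function, we have $0\in U$, $f(0)=0$ and $\nabla f(0)=0$. Let $Y\subset X$ be the copy of $\ell_p(\ell_q)$, with its natural norm $|\cdot|$ and unit vectors $e_{ij}$. For each $i$, the sequence $\{e_{ij}\}_j$ spans $\ell_q$ and is weakly null. Choose $R>0$ such that $\{y\in Y:|y|\le2R\}$ lies in $U$ and $f$ is bounded on it. By total convexity and continuity,
$$\alpha:=\inf_{|y|=R}f(y)>0,\qquad\beta(t):=\sup_{|y|\le t}f(y)\to0\quad(t\downarrow0).$$

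Take all limits in $j$ along a fixed free ultrafilter, and put $M_i(t)=\lim_jf(te_{ij})$. Apply (2.3) with $\lambda=\frac12$ to $(a,b)=(y,-y)$ and to $(a,b)=(0,2y)$. For $|y|\le R$ and $0<t\le R$, this gives
$$2M_i(t/2)\le\lim_jf(y+te_{ij})-f(y)\le\tfrac12M_i(2t).\tag{4.1}$$

Let $i_1,\dots,i_N$ be either all distinct, in which case we put $s=p$, or all equal, in which case we put $s=q$. For $j_1<\dots<j_N$, the vector $t\sum_ke_{i_kj_k}$ has norm $tN^{1/s}$ in $Y$, and its partial sums have smaller norm. If $tN^{1/s}\le R$, then repeated use of (4.1) yields
$$2\sum_kM_{i_k}(t/2)\le\lim_{j_1}\cdots\lim_{j_N}f\Big(t\sum_ke_{i_kj_k}\Big)\le\frac12\sum_kM_{i_k}(2t).$$
In the first case take $i_k=k$. In the second, average over the common value $i=1,\dots,N$. For $H_N=\sum_{i\le N}M_i$ and for both $s\in\{p,q\}$, we obtain
$$H_N(2RN^{-1/s})\ge2\alpha,\qquad H_N(t)\le\tfrac12\beta(2tN^{1/s})\quad\text{if }2tN^{1/s}\le R.$$
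Use the first inequality with $s=\min\{p,q\}$ and the second with $s=\max\{p,q\}$. For large $N$ they give
$$4\alpha\le\beta\big(4RN^{-|1/p-1/q|}\big).$$
The right hand side tends to zero, a contradiction.

By Khintchine's inequality, $L_p[0,1]$ contains a copy of $\ell_p(\ell_2)$. For $p>2$, Haydon, Odell and Schlumprecht [12] proved that a closed subspace of $L_p[0,1]$ either contains a copy of $\ell_p(\ell_2)$ or embeds into $\ell_p\oplus\ell_2$. It remains to consider an isomorphic embedding $(A,B):X\to\ell_p\oplus\ell_2$. The function
$$f(x)=\tfrac1p\|Ax\|^p+\tfrac12\|Bx\|^2$$
is differentiable, strictly convex and strongly coercive, hence Legendre. It is bounded on bounded sets and satisfies (2.6), so it has the closure property. $\square$

Our last corollary shows that (b) cannot be replaced by (d) for general Legendre functions, and that the closure property is not preserved by conjugation.

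**Corollary 4.4.** *Let $X$ be an infinite dimensional Hilbert space. Let $f(x)=-\sqrt{1-\|x\|^2}$ for $\|x\|\le1$, and $f(x)=+\infty$ otherwise. Then $f$ has the closure property, although $\nabla f$ is not weakly sequentially continuous on $U$. Its conjugate $f^*(\xi)=\sqrt{1+\|\xi\|^2}$ does not have the closure property.*

*Proof.* For $x,y\in U$, put $a=\sqrt{1-\|x\|^2}$ and $b=\sqrt{1-\|y\|^2}$. Then $\nabla f(x)=x/a$ and
$$D^f(y,x)=\frac{1-ab-\langle x,y\rangle}{a}.$$
Let $x_n=x+u_n$ and $y_n=y+v_n$ lie in $U$, with $u_n,v_n\rightharpoonup0$, and define $a_n,b_n$ accordingly. We have $a_n^2+\|u_n\|^2\to a^2$ and $b_n^2+\|v_n\|^2\to b^2$. Thus $\limsup_na_n\le a$ and, by the Cauchy–Schwarz inequality,
$$\limsup_{n\to\infty}\big[a_nb_n+\langle x_n,y_n\rangle\big]\le ab+\langle x,y\rangle.$$
These two estimates give (b).

For an orthonormal sequence $\{e_n\}$ and $0<\|x\|<\frac12$, we have
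$$\nabla f\big(x+\tfrac12e_n\big)\rightharpoonup\frac{x}{\sqrt{3/4-\|x\|^2}}\ne\nabla f(x),\qquad\nabla f^*(x+e_n)\rightharpoonup\frac{x}{\sqrt{2+\|x\|^2}}\ne\nabla f^*(x).$$
Since $f^*$ is bounded on bounded sets, the last assertion follows from the equivalence of (a) and (d). $\square$
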